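# Scale Homotopy and the Oracle Complexity of Testing the Boundedness of a Convex Set

Claude

*Autonomous unpublished manuscript*

We consider the problem of deciding whether a closed convex set $K\supseteq B(0,r)$ in $\mathbb R^n$ is bounded, given membership oracles for $K$ and for its recession cone. Belloni's randomized algorithm uses about $n^{4.5}\ln\mu$ calls, where the condition measure $\mu$ compares the outer scale of $K$ with $r$. We give a deterministic algorithm, with exact certificates in both cases, that uses

$$O\Big(n\ln\frac n\tau\,\big(n\ln n+\ln\ln 3\mu\big)\Big)$$

calls. Here $\tau$ is the width of the recession cone if $K$ is unbounded, and the ratio of inradius to diameter if $K$ is bounded. Thus the depth of the given interior point enters only through a double logarithm.

Moreover, we prove that over a wide range of the parameters this bound is optimal for deterministic algorithms, up to a constant factor.

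*Key words:* convex sets; recession cone; membership oracle; inscribed ellipsoids; lower bounds

*MSC Subject Classification:* Primary: 52A20, 90C60; Secondary: 68Q17, 90C25

## 1. Introduction

Oracle algorithms for convex sets usually assume that the set is bounded. Belloni [2, Theorem 4.1] showed that this assumption can be tested with membership oracles for $K$ and its recession cone $C_K$. His algorithm follows a family of logconcave densities by a random walk. It performs $O(\sqrt n\ln(n\mu))$ iterations of roughly $n^4$ calls each, for a fixed failure probability. Its certificate of boundedness is a statistical estimate, which may be wrong.

We improve this theorem in three respects. The algorithm is deterministic, and it certifies boundedness by a polytope containing $K$. The exponent of the dimension falls from $4.5$ to $2$. Finally, $\ln\mu$ is replaced by $\ln(1/\tau)$, which depends only on the shape of $K$, at the price of a term in $\ln\ln\mu$. For all $\mu\le\exp(n^n)$, the number of calls is $O(n^2\ln n\ln(n/\tau))$. We also show that deterministic algorithms can avoid neither the factor $\ln n$ nor the double logarithm.

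We know of no later work devoted to this problem, but general methods can be applied to truncations of $K$, and these have advanced. Lee, Sidford and Vempala [9] optimize over a convex body with $\tilde O(n^2)$ membership calls. Liu, Peng, Stepin and Tang [10] round one with $\tilde O(n^3)$ calls. Both methods are randomized, and $\tilde O$ hides powers of the logarithm of the ratio between the outer and inner radii. We therefore regard $n^2\,\mathrm{polylog}(n\mu)$ randomized calls as the benchmark. Our dependence on $\mu$, for fixed $\tau$, is exponentially smaller.

Among deterministic methods, the Yudin–Nemirovski theorem gives polynomial bounds (see [5]). Protasov [13] minimizes a convex function to accuracy $\varepsilon$ with $O(n^2\ln n\ln(1/\varepsilon))$ exact function values, whereas a membership call returns one bit. Nearly quadratic lower bounds are known for related problems. See Basu, Kerger and Molinaro [1] for binary first-order oracles, Kerger [6] for function values, and Vempala [17] for randomized optimization from membership.

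Our method localizes the shrinking sets $t^{-1}K$ inside the unit ball. At each step it chooses $t$ so that $t^{-1}K$ just contains a cross-polytope at the center of the localizer. The resulting separation problem is well conditioned whatever the value of $\mu$, and only the search for $t$ depends on $\mu$.

Several ingredients come from earlier work. We use the method of inscribed ellipsoids [16, 7] with shallow cuts along the axes, as in [5]. The search for $t$ is the extremum problem of Gao et al. [3]. Separation is reduced to differentiating a height function, as in [9], and the nested scales used for this are in the spirit of lexicographic differentiation [12]. The lower bound uses an adversary that works in rounds, as in [1], affine pieces of the form used in [6], and the device of fixing dense coordinates from communication complexity [4].

Section 2 develops the geometry. Section 3 states the algorithm and the two theorems. Sections 4 to 7 prove the upper bound, and Section 8 proves the lower bound.

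### 1.1 Definitions and notation

Throughout, $n\ge2$, the norm is Euclidean, $B(x,\rho)$ is a closed ball, and $B=B(0,1)$. The recession cone is $C_K=\{x:K+x\subseteq K\}$. Its $\epsilon$-enlargement [2] consists of the nonnegative multiples of the unit vectors within distance $\epsilon$ of $C_K$:

$$C_K^\epsilon=\{x:\operatorname{dist}(x,C_K)\le\epsilon\|x\|\}.$$

As in [2], the oracles are exact and computation is over the reals.

### 1.2 Logconcave and Gaussian measures: standard facts

The following results are needed only in Section 8. Let $\gamma$ be the standard Gaussian measure.

* **(F1)** [11, Section 5] A real logconcave random variable $X$ with mean $0$ and variance $1$ has density at most $1$. It satisfies $\Pr(X\le0)\ge1/e$, and $\Pr(|X|>s)\le e^{1-s}$ for $s>1$. Linear images of logconcave vectors are logconcave.
* **(F2)** (Šidák [15]) The $\gamma$-measure of an intersection of origin-symmetric slabs is at least the product of their measures.
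* **(F3)** (Blaschke–Santaló, see [14]) If a convex body $G\subset\mathbb R^p$ has centroid $0$, its polar satisfies $\operatorname{Vol}(G)\operatorname{Vol}(G^\circ)\le\operatorname{Vol}(B)^2\le(2\pi e/p)^p$.

## 2. Geometry of nearly maximal ellipsoids

For a convex body $P$, let $\nu(P)$ be the maximum of $|\det A|$ over ellipsoids $c+AB\subseteq P$. Call such an ellipsoid *nearly maximal* if $1.001\,|\det A|\ge\nu(P)$. We need variants of the inequalities of [16, 7], with explicit constants.

**Lemma 2.1.** *Suppose $B$ is nearly maximal in $P$, and $a+DB\subseteq P$ with $D$ symmetric positive definite. Then*

$$\det((1-s)I+sD)\le1.001\quad(0\le s\le1),\tag{1}$$

$$\det D\,\big(1+\tfrac14\langle a,D^{-1}a\rangle\big)\le1.001^2.\tag{2}$$

*Proof.* Convexity gives $sa+((1-s)I+sD)B\subseteq P$, which proves (1).

Fix $u$ and let $h=\max_{x\in P}\langle u,x\rangle$. Then $h\ge\|u\|$ and $h-\langle u,a\rangle\ge\|Du\|$. Multiplying these and using $\|u\|\|Du\|\ge\langle u,Du\rangle$ gives

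$$\big(h-\tfrac12\langle u,a\rangle\big)^2\ge\langle u,Du\rangle+\tfrac14\langle u,a\rangle^2.$$

Also $h-\frac12\langle u,a\rangle\ge0$. Hence $P$ contains $\frac12a+(D+\frac14aa^T)^{1/2}B$, which proves (2). □

**Lemma 2.2.** *Let $c+AB$ be nearly maximal in $P$.*

*(i) $P\subseteq c+4nAB$.*

*(ii) For every unit vector $g$, the body $P'=\{x\in P:\langle g,A^{-1}(x-c)\rangle\le3/4\}$ satisfies $\nu(P')\le0.998\,\nu(P)$.*

*(iii) If the columns $a_i$ of $A$ are orthogonal and $P$ contains a ball of radius $\rho$, then $\max_i|\langle u,a_i\rangle|\ge\rho/(1.1n)$ for every unit vector $u$.*

*Proof.* We apply Lemma 2.1 in the coordinates $A^{-1}(x-c)$.

(i) For $x\in P$ and $s=1/(n+1)$, use (2) with $a=sx$ and $D=(1-s)I$. Since $(1-s)^n\ge1/e$, we obtain $1+\|x\|^2/(4n(n+1))\le1.001^2e$. Thus $\|x\|\le4n$.

(ii) Let $a+DB\subseteq P'$, and let $d_i$ be the eigenvalues of $D$. If some $d_i\le7/8$, then

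$$\det\Big(\frac{I+D}2\Big)^2=\det D\prod_i\frac{(1+d_i)^2}{4d_i}\ge\frac{225}{224}\det D.$$

Otherwise $b=\|Dg\|\ge7/8$ and $\langle g,a\rangle\le3/4-b$, so

$$\langle a,D^{-1}a\rangle\ge\frac{\langle g,a\rangle^2}{\langle g,Dg\rangle}\ge\frac{(b-3/4)^2}{b}\ge\frac1{56}.$$

By (1) in the first case and (2) in the second, $\det D\le1.001^2\cdot224/225<0.998$. Since $\nu(P)\ge1$, the claim follows.

(iii) The ball becomes an ellipsoid with $D=\operatorname{diag}(\rho/\|a_i\|)$. For $\theta=1/(10n)$, inequality (1) gives

$$1+\theta\operatorname{tr}D\le\det(I+\theta D)\le1.001(1+\theta)^n<1.11.$$

Hence $\sum_i1/\|a_i\|\le1.1n/\rho$. By orthogonality $\sum_i|\langle u,a_i\rangle|/\|a_i\|\ge1$, and (iii) follows. □

## 3. Testing boundedness: a scale homotopy

### 3.1 Assumptions and condition measures

**Assumption 3.1.** *The set $K\subseteq\mathbb R^n$ is closed and convex, a number $r>0$ with $B(0,r)\subseteq K$ is given, and membership oracles for $K$ and $C_K$ are available.*

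Let $0<\tau\le1$ and $R\ge r$. We call $K$ *$(\tau,R)$-conditioned* if one of the following holds.

* **(U)** $C_K$ contains a ball of radius $\tau$ centered at a unit vector, and $K\subseteq C_K^\epsilon+B(0,R)$ for $\epsilon=\tau/(4n)$. In this case put $\mu=R/(r\tau)$.
* **(B)** $K\subseteq B(0,R)$, and $K$ contains a ball of radius $\tau\operatorname{diam}(K)$ with arbitrary center. In this case put $\mu=R/r$.

These are the two cases of [2, Theorem 4.1], with the same $\mu$. In case (B) one may always take $\tau=r/(2R)$, but the best $\tau$ can be far larger. The algorithm is told neither $\tau$ nor $R$.

### 3.2 The algorithm

Put $\beta=1/(150n)$.

> **Scale Homotopy Algorithm**
>
> **Step 0.** (Initialization) If $e_1\in C_K$, report $e_1$ and **stop**. Otherwise set $P\leftarrow[-1,1]^n$ and $T\leftarrow r$.
>
> **Step 1.** (Probes) Compute a nearly maximal ellipsoid $c+AB$ in $P$, where $A$ has orthogonal columns $a_i$. The *probes* are the $2n$ points $c\pm\frac23a_i$.
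>
> **Step 2.** (Unboundedness) If $c\in C_K\setminus\{0\}$, report $c$ and **stop**.
>
> **Step 3.** (Boundedness) If every probe has norm at most $1/(14n)$, report the polytope $TP$ and **stop**.
>
> **Step 4.** (Trimming) If a probe $v$ has $\|v\|>1$, add the cut $\langle v,x\rangle\le\|v\|^2$ to $P$ and go to Step 1.
>
> **Step 5.** (Scale) Find the largest $t\in\{r(1+\beta)^j:j=0,1,\dots\}$ such that $tv\in K$ for all probes $v$. Set $T\leftarrow\max\{T,t\}$.
>
> **Step 6.** (Cut) Find a unit vector $g$ such that $\langle g,A^{-1}(x-c)\rangle\le3/4$ for all $x\in P\cap t^{-1}K$. Add this cut to $P$ and go to Step 1.

An *iteration* begins at each visit to Step 1. Steps 5 and 6 are implemented in Sections 5 to 7.

**Theorem 3.1.** *Under Assumption 3.1, the algorithm is deterministic and never gives a wrong report. Moreover:*

*(i) In case (U), it reports a nonzero element of $C_K$.*

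*(ii) In case (B), it reports a polytope with $K\subseteq TP\subseteq B(0,7nR)$.*

*In both cases it performs $O(n\ln(n/\tau))$ iterations. Each makes one call to the oracle for $C_K$ and $O(n\ln n+\ln\ln3\mu)$ calls to the oracle for $K$.*

**Theorem 3.2.** *Let $n$ be sufficiently large, let $\tau\le n^{-2}$, and suppose*

$$\ln^3(1/\tau)\le\ln(R/r)\le\exp\exp(n^{1/4}).$$

*Consider any deterministic algorithm that decides boundedness for all $(\tau,R)$-conditioned sets. It may know $\tau$ and $R$, and need not give a certificate. On some such bounded set, and also on some such unbounded set, it makes*

$$\Omega\Big(n\ln\frac n\tau\,\Big(n\ln n+\ln\ln\frac Rr\Big)\Big)$$

*calls to the two oracles.*

In this range $\ln\ln3\mu=\Theta(\ln\ln(R/r))$, so the two theorems agree up to a constant factor.

## 4. Analysis of the algorithm

**Lemma 4.1.** *Throughout the run, $B\cap T^{-1}K\subseteq P$. If $P$ contains a ball of radius $\rho$ after $k$ cuts, then $k\le500\,n\ln(1/\rho)$.*

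*Proof.* The inclusion holds initially. Since $0\in K$, increasing $T$ shrinks $T^{-1}K$. A cut in Step 4 is valid for $B$. A cut in Step 6 is valid for $P\cap t^{-1}K$, which contains $P\cap T^{-1}K$. So the inclusion persists.

Initially $\nu(P)=1$, by Hadamard's inequality. In the coordinates $A^{-1}(x-c)$, the hyperplane of Step 4 passes through a point of norm $2/3<3/4$. Thus Lemma 2.2(ii) applies to both kinds of cut, and $\rho^n\le0.998^k\le e^{-k/500}$. □

### 4.1 Termination: unbounded case

A report in Step 2 is verified by the oracle. The next lemma shows that when Step 2 fails, some probe leaves $K$ at a controlled scale.

**Lemma 4.2.** *In case (U), $P$ always contains a ball of radius $\tau/2$. At Step 5, any $t>0$ with $tv\in K$ for all probes satisfies $t\le40nR/\tau$.*

*Proof.* By Lemma 4.1, $P\supseteq B\cap C_K$, which contains a ball of radius $\tau/2$.

At Step 5, either $c\notin C_K$, or $c=0$ and $C_K\ne\mathbb R^n$ by Step 0. In both cases there is a unit vector $u$ with $\langle u,c\rangle\ge0\ge\langle u,x\rangle$ for all $x\in C_K$. By Lemma 2.2(iii), some probe satisfies

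$$\langle u,v\rangle\ge\frac23\cdot\frac{\tau}{2.2n}\ge\frac{0.3\,\tau}n.$$

Write $tv=x+x'$ with $x\in C_K^\epsilon$ and $\|x'\|\le R$. Since $\|v\|\le1$, we have $\langle u,x\rangle\le\operatorname{dist}(x,C_K)\le\epsilon(t+R)$. Therefore $0.3\,\tau t/n\le\tau t/(4n)+2R$, which gives the bound. □

### 4.2 Termination: bounded case

**Lemma 4.3.** *If the algorithm stops in Step 3, then $K\subseteq TP\subseteq B(0,T/2)$. In case (B), we always have $T\le14nR$, and $P$ always contains a ball of radius $\tau/(14n)$.*

*Proof.* At such a stop, $\|c\|\le1/(14n)$ and $\|A\|=\max_i\|a_i\|\le3/(28n)$. Lemma 2.2(i) gives $P\subseteq B(0,1/2)$. By Lemma 4.1, the convex set $T^{-1}K$ has no point of norm $1$. It contains $0$, so it lies in $B$, and hence in $P$.

In case (B), let $R_K=\max_{x\in K}\|x\|$, so that $r\le R_K\le\min\{R,\operatorname{diam}K\}$. At Step 5 some probe has norm greater than $1/(14n)$. Hence $T\le14nR_K$ throughout. By Lemma 4.1, $P$ contains $K/(14nR_K)$, and this set contains a ball of radius $\tau/(14n)$. □

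The certificate is exact. The argument applies to every closed convex set that contains $B(0,r)$ and agrees with the answers received about $K$.

## 5. Updating the scale $t$

Step 5 asks for the smallest of $2n$ exit times. Locating each separately would multiply $\ln\ln\mu$ by $n$. Gao et al. [3] showed that the cost of finding an extremum is instead additive. We need a version with no a priori upper bound, and include the known stack argument for completeness.

**Lemma 5.1.** *Let $m\ge2$, and let $j_1,\dots,j_m\in\{0,1,\dots\}\cup\{\infty\}$ have finite minimum $j^*$. One can find $j^*$ and an index attaining it with $O(m\ln m+\ln(j^*+2))$ questions of the form "is $j_i\ge s$?".*

*Proof.* For $b=1,2,4,\dots$, test all indices at $s=2^b$, until some answer is negative. The final $b$ is $O(\ln(j^*+2))$, and the cost is $m(1+\log_2b)\le m(1+\log_2m)+b$.

Now keep a stack of integer intervals. Its bottom is $\{0,\dots,2^b-1\}$. Every other interval is one half of the interval below it and has an *owner* $i$, whose value $j_i$ it contains. Initially all indices are active. Visit the active indices cyclically until none remains. A visit to $i$ has two parts.

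1. While $j_i$ is below the minimum of the top interval, pop that interval and retire its owner.
2. If $j_i$ exceeds the maximum of the top interval, or that interval is a singleton, retire $i$. Otherwise push the half containing $j_i$, with owner $i$.

Suppose a visit pops something. The last interval popped is then an upper half, and the visit ends by pushing the matching lower half. Hence the maximum $M$ of the top interval never increases from one visit to the next, and after each visit all retired indices have values at least $M$.

Since $j^*<2^b$, some push occurs, and from then on each visit ends with an owned interval on top. When all indices are retired, its owner $i$ satisfies $j_i\le M\le j^*$. This identifies the minimum.

To count the questions, suppose $i$ pushes $I$ and is visited again later. Then $I$ is still on the stack. Every other index that is still active has meanwhile pushed an interval above $I$, so its value lies in $I$. Thus $I$ is never popped.

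It follows that each index owns at most one popped interval. There are therefore at most $m$ pops, $m+b$ pushes and $2m+b$ visits, which use $O(m+b)$ questions. □

## 6. Computing a cut from membership calls

Finite differences of a nonsmooth convex function need not approximate a subgradient. In [9] this is remedied by a random perturbation. We instead determine one partial derivative at a time, each on a neighborhood that contains all later work. The neighborhoods become very small, but known function values carry over from one to the next, so each coordinate costs the same.

**Lemma 6.1.** *Let $0<\delta\le1$, and let $f$ be convex and $1$-Lipschitz on $B(0,2h)\subset\mathbb R^d$. Suppose $f(0)$ is known to within $h$. With $O(d\ln(2/\delta))$ questions "is $f(x)\le s$?", one can deterministically find $\bar x\in B(0,h)$ and $\hat g$ such that $\|g-\hat g\|_\infty\le\delta$ for every subgradient $g$ of $f$ at $\bar x$.*

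*Proof.* Put $x_0=0$ and $h_1=h$. Stage $i=1,\dots,d$ starts with $f(x_{i-1})$ known to within $h_i$. For $\varphi(s)=f(x_{i-1}+se_i)$, it maintains:

* an interval $I$ of length $\ell$;
* an interval $J$ of length $\Delta$ containing all chord slopes of $\varphi$ on $I$;
* a point of $I$ at which $\varphi$ is known to within $\Delta\ell$.

Initially $I=[-h_i/2,h_i/2]$ and $J=[-1,1]$.

These data determine every value of $\varphi$ on $I$ to within $\frac32\Delta\ell$. Six bisection questions at each of the two trisection points of $I$ reduce the error there to at most $\Delta\ell/36$. This gives the chord slope over the middle third to within $\Delta/6$.

By convexity, that slope is an upper bound for the slopes on the left third and a lower bound for those on the right third. If its estimate is at most the midpoint of $J$, keep the left third of $I$ and the lower two thirds of $J$. Otherwise keep the right third of $I$ and the upper two thirds of $J$. The retained trisection point has the accuracy required by the invariant.

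After $O(\ln(2/\delta))$ repetitions we have $\Delta\le\delta$. Let $\ell_i$ be the final length of $I$ and $s_i$ its midpoint. Set $x_i=x_{i-1}+s_ie_i$ and $h_{i+1}=\delta\ell_i/8$, and let $\hat g_i$ be the midpoint of $J$. Four more questions determine $f(x_i)$ to within $h_{i+1}$.

Put $\bar x=x_d$. Since $|s_i|\le h_i/2$ and $h_{i+1}\le h_i/8$, we have $\|\bar x-x_i\|\le h_{i+1}$ for all $i\ge0$. For a subgradient $g$ at $\bar x$ and $s=\ell_i/2$,

$$g_i\le\frac{f(\bar x+se_i)-f(\bar x)}s\le\frac{f(x_i+se_i)-f(x_i)}s+\frac{2h_{i+1}}s\le\hat g_i+\frac\delta2+\frac\delta2.$$

The backward difference gives $g_i\ge\hat g_i-\delta$ in the same way. □

**Lemma 6.2.** *Let $L\subseteq\mathbb R^n$ be closed and convex with $B(0,1/(2n))\subseteq L$. Suppose a point $y\notin L$ with $\|y\|\le0.7$ is given. With $O(n\ln n)$ membership calls, one can deterministically find a unit vector $g$ such that $\langle g,x\rangle\le3/4$ on $L\cap B(0,4n)$.*

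*Proof.* Rotate so that $y=(0,\|y\|)\in\mathbb R^{n-1}\times\mathbb R$. For $\|x\|\le1/(2n)$, let $F(x)=\sup\{s:(x,s)\in L\}$. This function is concave and nonnegative, and $F(0)\le0.7$. Averaging $(x,s)$ with $(-x,0)$ shows that $F\le1.4$. Hence $F$ is $6n$-Lipschitz on $B(0,1/(4n))$. One membership call decides whether $F(x)\ge s$, and none is needed if $s<0$.

Let $h=1/(600n)$ and $\delta=1/(1200n^3)$. Find $F(0)$ to within $h$ by bisection, and apply Lemma 6.1 to $-F/(6n)$. We obtain $\bar x\in B(0,h)$ and a vector $\hat w$ within distance $1/(200n)$ of a supergradient $w$ of $F$ at $\bar x$.

The inequality $s\le F(\bar x)+\langle w,x-\bar x\rangle$ holds on $L$ near $(\bar x,F(\bar x))$, and so on all of $L$ by convexity. For $(x,s)\in L\cap B(0,4n)$ it gives

$$s-\langle\hat w,x\rangle\le F(0)+12nh+4n\|w-\hat w\|\le0.74.$$

The vector $(-\hat w,1)$ has norm at least $1$, so its normalization is a valid $g$. □

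## 7. Proof of Theorem 3.1

We first implement Step 5. For each probe let $j_v=\sup\{j:r(1+\beta)^jv\in K\}$. Since $\|v\|\le1$, we have $j_v\ge0$. By convexity, one call decides whether $j_v\ge s$. Lemma 5.1 finds $t$ and a probe $v$ with $(1+\beta)tv\notin K$.

By Lemmas 4.2 and 4.3, $t/r\le40n\mu$, so $j^*=O(n\ln(n\mu))$. Step 5 therefore costs $O(n\ln n+\ln\ln3\mu)$ calls.

For Step 6, let $L=\{y:t(c+Ay)\in K\}$. This set contains the points $\pm\frac23e_i$, and hence $B(0,1/(2n))$. It does not contain

$$y=A^{-1}(v-c)+\beta A^{-1}v.$$

Lemma 4.1 gives $0\in P$, so $\|A^{-1}c\|\le4n$ by Lemma 2.2(i). Thus $\|y\|\le\frac23+5n\beta=0.7$. Since $A^{-1}(P-c)\subseteq B(0,4n)$, Lemma 6.2 supplies the required cut with $O(n\ln n)$ calls.

By Lemmas 4.1 to 4.3, at most $500\,n\ln(14n/\tau)$ cuts are made. Every report is correct, by the oracle for $C_K$ or by Lemma 4.3. That lemma also gives the inclusions in (ii). □

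**Remark 7.1.** The work between calls is polynomial. Step 1 is an approximate inscribed ellipsoid computation [8] followed by a symmetric eigendecomposition. The polytope has $O(n\ln(n/\tau))$ facets and aspect ratio at most $\mathrm{poly}(n)/\tau$.

## 8. Proof of Theorem 3.2

We describe two adversaries, one for each term of the bound. Throughout, $n$ is large, $r=1$, and

$$d=n-1,\qquad p=\lfloor d/2\rfloor,\qquad\sigma=12\tau.$$

### 8.1 Rounds and walls

Start from the cone $K_0=\{(x,h)\in\mathbb R^d\times\mathbb R:\|x\|\le h\}$. It contains $B(o,1)$ for $o=(0,2)$, and $o$ plays the role of the origin in Assumption 3.1. A nonzero point of $K_0$ has *height* $h$ and *direction* $z=x/h$.

A *wall* is a linear inequality $h\,\phi(x/h)\le s$, where $\phi$ is affine and $1$-Lipschitz with $|\phi(0)|\le2$. Note that $\phi\le3$ on all directions. A wall *excludes* a query to $K$ if the point violates it. It excludes a query to $C_K$ with direction $z$ if $\phi(z)>0$.

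An adversary plays $m$ rounds of $q$ queries. Put $\Lambda=\ln R/(m+2)$ and $H_k=e^{k\Lambda}$. At the end of round $k$, it adds finitely many walls to $K_{k-1}$, obtaining $K_k$. We require the following.

* **(a)** In round $k$, no point of height above $H_{k+1}$ is accepted, and every nonzero query to $C_K$ is rejected.
* **(b)** The walls of round $k$ have $3H_k\le s\le3H_{k+1}$, and $K_k$ agrees with all answers of that round.
* **(c)** At the end, some $z^*\in B(0,1/2)$ satisfies $\phi(z^*)\le-\sigma$ for every wall.

**Lemma 8.1.** *Suppose $\Lambda\ge\ln(1/\tau)$ and an adversary can ensure (a)–(c). Then every correct deterministic algorithm makes more than $mq$ calls on a bounded and on an unbounded $(\tau,R)$-conditioned set.*

*Proof.* The walls of round $k$ remove no point of height at most $H_k$. They therefore preserve $B(o,1)$ and all earlier answers. With $H=H_{m+1}$, both $K_m$ and $K'=K_m\cap\{h\le H\}$ agree with all $mq$ answers.

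Let $v=(z^*,1)$, and let $C$ be the recession cone of $K_m$. Each wall has a normal of length at most $3$, so (c) gives $B(v,4\tau)\subseteq C$. For $y\in K_m$ we have $y+(3H/\sigma)v\in C$. Hence $K_m-o\subseteq C+B(0,H/\tau)$. Since $H/\tau\le R$ and $\|v\|\le2$, the set $K_m-o$ satisfies (U).

The set $K'$ has diameter at most $2H\le R$ and contains the ball $\frac H2B(v,4\tau)$. So $K'-o$ satisfies (B). An algorithm that stops within $mq$ calls gives the same answer on both sets. (If it stops early, complete the rounds with dummy queries.) □

### 8.2 The cost of the cuts

**Lemma 8.2.** *Requirements (a)–(c) can be met with $m=\lfloor\frac1{12}\ln(1/\tau)\rfloor$ and $q=\lfloor p^2\ln p/20\rfloor$, and then $\Lambda\ge\ln(1/\tau)$.*

*Proof.* The bound on $\Lambda$ follows from $\ln R\ge\ln^3(1/\tau)$.

*The invariant.* Call a subset of $\mathbb R^p$ *admissible* if it is an intersection of at most $p$ symmetric slabs of half-width at least $2$ and at most $p^3$ of half-width at least $2\ln p$. A symmetric slab of half-width $s\ge2$ has $\gamma$-measure at least $1-e^{-s^2/2}\ge\exp(-2e^{-s^2/2})$. So for admissible sets $U,U_0,\dots,U_k$, fact (F2) gives

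$$-\ln\gamma\Big(U\cap\bigcap_i2^iU_i\Big)\le4\sum_{i\ge0}\Big(p\,e^{-2\cdot4^i}+p^3e^{-2\cdot4^i\ln^2p}\Big)\le p.\tag{3}$$

Round $k$ has a center $z_k$, a scale $\rho_k=16^{1-k}/n$, and a set $S_k$ of the form $\bigcap_i2^iU_i$. Write directions as $z=z_k+\rho_k(\xi,\eta)$ with $\xi,\eta\in\mathbb R^p$, and define

$$Z_k=\{z:\|\xi\|_\infty\le8,\ \eta\in S_k\}.$$

If $d$ is odd, the last coordinate is zero on $Z_k$ and is ignored by the walls. The invariant is that $Z_k\subseteq B(0,1/2)$ and that all earlier walls satisfy $\phi\le-\sigma$ on $Z_k$. It holds for $z_1=0$ and $S_1=[-2,2]^p$. For $k\le m$ we have $\rho_k\ge\tau^{3/4}\ge2\sigma$.

*Answering the queries.* Let $W=[-\frac1{2\sqrt p},\frac1{2\sqrt p}]^p$, which lies in $B(0,1/2)$. For $1\le j\le p$ and $g\in W$, let wall $(j,g)$ be the inequality $h\,\psi_{j,g}\le H_{k+1}$, where

$$\psi_{j,g}=\xi_j-\frac1p\sum_i\xi_i+\langle g,\eta\rangle+1.$$

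After multiplication by $\rho_k/2$, this is a wall with $\phi=\rho_k\psi_{j,g}/2$ and with $s$ in the range required by (b).

Let $\Omega=\{(g_1,\dots,g_p)\in W^p:\sum_jg_j=0\}$. Each tuple defines a candidate set, namely $K_{k-1}$ cut by the walls $(j,g_j)$. The functions $\psi_{j,g_j}$ average to $1$. So every candidate has height at most $H_{k+1}$, and its walls exclude every nonzero recession query in $K_0$.

We measure sets of tuples as follows. Suppose some of the vectors are fixed and $i\ge2$ are free. Delete one free vector, take the volume of the image, and divide by $\operatorname{Vol}(W)^{i-1}$. Call the result $\pi$. It is at most $1$. It does not depend on the deleted vector, because the free vectors have a fixed sum.

We have $\pi(\Omega)\ge p^{-p}$. Indeed, a sum of $p-1$ independent uniform variables on $[-\frac12,\frac12]$ is symmetric and unimodal, so it lies in that interval with probability at least $1/p$.

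The adversary answers each query so as to retain at least half of the measure of the consistent tuples. This ensures (a). At the end of the round, the consistent set $V$ has $\pi(V)\ge2^{-q}p^{-p}$.

*Fixing the dense coordinates.* As long as some free $g_j$ can be fixed at a value that multiplies $\pi(V)$ by more than $p^{p/8}$, fix it and replace $V$ by that slice. Since $\pi\le1$, the set $J$ of fixed indices satisfies

$$|J|\le\frac{8(q\ln2+p\ln p)}{p\ln p}\le\frac p2.$$

When the process stops, Fubini's theorem shows that a uniform tuple in $V$ satisfies

$$\Pr(g_j\in G)\le p^{p/8}\,\frac{\operatorname{Vol}(G)}{\operatorname{Vol}(W)}=p^{5p/8}\operatorname{Vol}(G)\qquad(j\notin J).\tag{4}$$

Add the walls $(j,g_j)$ for $j\in J$.

Consider the rejected queries of this round that are points of $K_{k-1}$ or recession queries in $K_0$. Call such a query $y$ *pending* if none of the walls just added excludes it. For every tuple in $V$, some free wall excludes $y$. Hence one index $j(y)\notin J$ does so with probability at least $1/p$.

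Let $G_y$ be the set of $g\in W$ for which wall $(j(y),g)$ excludes $y$ and is satisfied by all points accepted in this round. This set is convex, and $\operatorname{Vol}(G_y)\ge p^{-5p/8-1}$ by (4). We will add a separate wall from $G_y$ for each pending $y$. Any such choice ensures (b).

*Choosing the remaining walls.* Let $\bar g_y$ be the centroid of $G_y$, and put

$$E_y=\{\eta:\langle g-\bar g_y,\eta\rangle\ge-p^{1/4}\text{ for all }g\in G_y\}=-p^{1/4}(G_y-\bar g_y)^\circ.$$

By (F3),

$$\gamma(E_y)\le(2\pi)^{-p/2}p^{p/4}(2\pi e/p)^p\,p^{5p/8+1}=p\,\big(e\sqrt{2\pi}\,p^{-1/8}\big)^p.$$

The union of these sets, at most $q$ in number, has measure less than $e^{-p}$. By (3), there is therefore a point $\eta^*\in S_k$, outside every $E_y$, such that

$$|\langle g_j,\eta^*\rangle|\le1\quad(j\in J),\qquad|\langle\bar g_y,\eta^*\rangle|\le\ln p\quad(y\text{ pending}).$$

For each pending $y$, choose $g_y\in G_y$ with $\langle g_y,\eta^*\rangle\le\ln p-p^{1/4}$, and add wall $(j(y),g_y)$.

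*Restoring the invariant.* Let $\xi^*$ equal $-4$ on $J$ and $4$ elsewhere. Its mean is nonnegative. Let $U$ be the admissible set defined by $|\langle g_j,\eta\rangle|\le1$ for $j\in J$ and $|\langle g_y,\eta\rangle|\le\ln p$ for pending $y$. Put

$$z_{k+1}=z_k+\rho_k(\xi^*,\eta^*/2),\qquad S_{k+1}=2S_k\cap U.$$

In the coordinates of round $k$, points of $Z_{k+1}$ have $\|\xi-\xi^*\|_\infty\le\frac12$ and $\eta\in\frac12\eta^*+\frac1{16}S_{k+1}$. Since $S_k$ is symmetric and convex, $Z_{k+1}\subseteq Z_k$. On $Z_{k+1}$, the two kinds of new wall satisfy

$$\psi_{j,g_j}\le-3+\tfrac9{16}+1\le-1,\qquad\psi_{j(y),g_y}\le17+\ln p-\tfrac12p^{1/4}\le-1.$$

Thus $\phi\le-\rho_k/2\le-\sigma$ there, and the invariant holds. Finally, $z^*=z_{m+1}$ satisfies (c). □

### 8.3 The cost of the scales

**Lemma 8.3.** *If $\ln\ln R\ge12\ln n$, requirements (a)–(c) can be met with $m=\lfloor\frac d{20}\ln(1/\tau)\rfloor$ and $q=\lfloor\frac14\ln\ln R\rfloor$, and then $\Lambda\ge2^q\ln(1/\tau)$.*

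*Proof.* The hypotheses give

$$\frac\Lambda{\ln(1/\tau)}\ge\frac{\ln R}{n\ln^2(1/\tau)}\ge\frac{(\ln R)^{1/3}}n\ge(\ln R)^{1/4}\ge2^q.$$

*Answering the queries.* In round $k$, start with $[\alpha,\alpha']=[k\Lambda,(k+1)\Lambda]$. Accept the zero vector. Reject all points outside $K_{k-1}$ and all nonzero recession queries. For any other point, compare $\ln h$ with the midpoint of the interval. If it is at most the midpoint, accept and keep the upper half. Otherwise reject and keep the lower half. This ensures (a).

At the end of the round, $\alpha'-\alpha\ge\ln(1/\tau)$. Accepted points have $h\le e^\alpha$, and rejected points of $K_{k-1}$ have $h>e^{\alpha'}$. Let $z_1,z_2,\dots$ now denote the directions of the latter points and of the nonzero recession queries in $K_0$. There are at most $q$ of them.

For unit vectors $a_i$ to be chosen, add the walls with

$$\phi_i(z)=\langle a_i,z-z_i\rangle+\sigma,\qquad s=3e^\alpha.$$

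They keep all accepted points. They exclude the listed queries, because $\phi_i(z_i)=\sigma$ and $\sigma e^{\alpha'}>3e^\alpha$. So (b) holds.

*Choosing the normals.* Let $Q_k$ be the set of $z\in B(0,1/2)$ at which $\phi\le-\sigma$ for all walls of the first $k$ rounds. We arrange that $\operatorname{Vol}(Q_k)\ge\frac15\operatorname{Vol}(Q_{k-1})$, which implies (c).

Let $X$ be uniform on $Q_{k-1}$, with covariance $\Sigma$. Apply a volume-preserving affine map that makes $\Sigma$ scalar, and recall that balls minimize the second moment for a given volume. By induction on $k$, this yields

$$(\det\Sigma)^{1/d}\ge\frac1{d+2}\Big(\frac{\operatorname{Vol}Q_{k-1}}{\operatorname{Vol}B}\Big)^{2/d}\ge\frac{25^{-m/d}}{4(d+2)}\ge\frac{\tau^{3/4}}8\ge40\sigma.$$

All eigenvalues of $\Sigma$ are at most $1$. So the $p$-th largest, $\lambda_p$, satisfies $\lambda_p^{d/2}\ge\det\Sigma$, and $\sqrt{\lambda_p}\ge40\sigma$. Hence there is a linear map $M:\mathbb R^d\to\mathbb R^p$ of norm at most $1/(40\sigma)$ such that $Y=M(X-\mathbb EX)$ has identity covariance. Put $y_i=M(z_i-\mathbb EX)$.

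We now find unit vectors $u_i$ such that, with probability at least $1/5$,

$$\langle u_i,Y-y_i\rangle\le-\tfrac1{20}\quad\text{for all }i.\tag{5}$$

If $\|y_i\|\ge\ln q+5$, take $u_i=y_i/\|y_i\|$. By (F1), each of these inequalities fails with probability at most $0.02/q$.

The remaining points have $\|y_i\|\le2n^{1/4}$, because $q\le\exp(n^{1/4})$. For uniform $u\in\{\pm p^{-1/2}\}^p$, Hoeffding's inequality bounds the probability that one of them has $|\langle u,y_i\rangle|>1/20$ by

$$2q\exp\big(-p/(3200\sqrt n)\big)<1.$$

Fix a $u$ for which this does not happen, and use it for all these points. Their inequalities hold whenever $\langle u,Y\rangle\le-1/10$. By (F1), this has probability at least $1/e-1/10$. Altogether (5) holds with probability at least $1/e-0.12>1/5$.

Set $a_i=M^Tu_i/\|M^Tu_i\|$. Then (5) implies $\langle a_i,X-z_i\rangle\le-2\sigma$ for all $i$, that is, $X\in Q_k$. □

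Lemmas 8.1 and 8.2 give the bound $\Omega(n^2\ln n\ln(1/\tau))$. This proves Theorem 3.2 when $\ln\ln R\le n\ln n$. Otherwise Lemmas 8.1 and 8.3 give $\Omega(n\ln(1/\tau)\ln\ln R)$, which proves it in the remaining case. In both cases we use $\ln(n/\tau)\le\frac32\ln(1/\tau)$. □

## 9. Conclusions

In the range of Theorem 3.2, the deterministic oracle complexity of testing boundedness is

$$\Theta\Big(n\ln\frac n\tau\,\Big(n\ln n+\ln\ln\frac Rr\Big)\Big).$$

The formula counts $n\ln(n/\tau)$ cuts. Each costs $n\ln n$ calls for its normal and $\ln\ln(R/r)$ calls for its scale. The upper bound holds for every instance covered by [2, Theorem 4.1].

The results have two limitations. The lower bound concerns deterministic algorithms only. The algorithm relies on the exactness of the oracle, since Lemma 6.1 resolves relative distances of order $n^{-O(n)}$, and we make no claim for oracles of inverse-polynomial accuracy.
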